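# Exact Answers to Cyclic Graph Pattern Queries by Typed Unravelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-symbolic query processors handle a cyclic graph pattern query by unraveling it into a tree-like query. This loses no answers, but it may return false ones at every depth. We ask whether the false answers can be removed by giving the entities a few types, chosen before the query and the missing edges are known. We characterize the typings that achieve this: a typing is exact for all queries if and only if it is exact for plain cycles, and depth $k$ then suffices for $k$ variables. As a consequence, 768 types make every unraveling exact on planar graphs, and a constant number does so on every class excluding a minor. On classes excluding a topological minor, every query is a union of $2^{O(k)}$ masked unravelings, which is optimal up to the constant in the exponent. Given a suitable typing of such a graph, the scores of all $n$ entities in any commutative semiring take $2^{O(k)}n$ operations, up to a factor polynomial in the query. Finally, boundedly many unravelings per query suffice precisely on classes of bounded expansion.

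## 1 Introduction

Knowledge graphs store facts as labeled edges between entities, and they are usually incomplete. Neuro-symbolic query processors compensate by predicting edges while they evaluate a query. Most of them pass one vector of entity scores from the leaves of the query to its root, so they require the query to be a tree.

Cucumides et al. (2023) remove this requirement by *unraveling* a cyclic query into a tree of a chosen depth. They prove that the unraveling retains every answer and that, for queries without constants, no tree-like query of the same depth approximates it better. Still, no unraveling of the triangle query distinguishes a triangle from a hexagon carrying the same labels twice. They leave exact methods for cyclic queries as future work.

Their optimality result concerns trees that see only the relations of the graph. However, the processor can also multiply a vector by the indicator vector of a set of entities, at almost no cost. This suggests a question: *can a few types, assigned to the entities in advance, make unravelings exact?* One type per entity works trivially. It is less clear that the number of types can be independent of both the graph and the query.

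Our main contribution is a **characterization of when types make unravelings exact**, together with bounds on the cost. In detail:

**(1)** A typing is exact for all queries if and only if it is exact for cycles. The only obstruction is a periodically typed walk that fails to close (Theorem 3.2). This connects unravelings to nonrepetitive graph coloring, and gives a constant number of types on every class excluding a minor (Corollary 4.1).

**(2)** On classes excluding a topological minor, $2^{O(k)}$ masked unravelings of depth $k$ suffice, and exponentially many are necessary. The same construction evaluates queries over any commutative semiring in time linear in the graph (Theorem 4.2 and Proposition 4.3). The closest previous result treats decision and cost minimization in time $2^{O(k)}n^{O(1)}$ (Carbonnel, 2026).

**(3)** If the number of unravelings may depend arbitrarily on the query, then exactness is attainable precisely on classes of bounded expansion (Theorem 4.4).

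## 2 Preliminaries

**Knowledge graphs and skeletons.** A knowledge graph $\mathcal G$ consists of a finite set $V$ of entities and a set of edges $R(a,b)$. A *skeleton* is a simple undirected graph $S$ on $V$. Two entities *touch* if they are equal or adjacent in $S$. We say that $\mathcal G$ is *over* $S$ if the ends of each of its edges touch. The skeleton represents the pairs that may be related, whether observed or predicted. Our guarantees hold for all knowledge graphs over $S$, so they do not depend on which of these pairs turn out to be related, or by which relations.

**Graph pattern queries.** A query $q(x)$ is a conjunction of atoms $R(u,v)$ over variables and constants, with target variable $x$. An atom with two distinct variables is a *link*. An atom with a single variable $y$ is a *test* on $y$. We assume that every atom has a variable and that the links connect all variables. The *shape* of $q$ is the simple graph that the links define on the variables.

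An *embedding* is an assignment of entities to variables that satisfies all atoms. The answer set $q(\mathcal G)$ consists of the values of $x$ in embeddings. A *cycle* of $q$ is a sequence of $\ell\ge2$ distinct variables joined cyclically by distinct links. The *cycle query* uses $\ell$ distinct relations:
$$C_\ell(y_0)\leftarrow R_0(y_0,y_1)\wedge R_1(y_1,y_2)\wedge\dots\wedge R_{\ell-1}(y_{\ell-1},y_0).$$

**Unravelings.** The unraveling $\mathsf U_d(q)$ has one variable for each walk of length at most $d$ that starts at $x$, follows links in either direction, and never uses the same link twice in a row. A walk ending at $y$ is a *copy* of $y$. It is joined to each one-step extension by a copy of the link used. If its length is less than $d$, it also carries the tests on $y$. This is the construction of Cucumides et al., except that we keep atoms $R(y,y)$ as tests.

## 3 Typed unravelings: From approximation to exact answers

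### 3.1 Processing queries with types

A *mask* $M$ for $q$ assigns a set $M_y\subseteq V$ to each variable $y$. We write $q^M$ for the query that additionally requires $y\in M_y$ for all $y$. Its unraveling $\mathsf U_d(q^M)$ imposes this requirement on every copy of $y$. A bottom-up processor does so by multiplying pointwise with the indicator vector of $M_y$. Since identical subtrees can share their vectors, evaluation takes $O(d|q|)$ relation projections.

A family $\mathcal M$ of masks is *exact for $q$ at depth $d$* if
$$q(\mathcal G)=\bigcup_{M\in\mathcal M}\mathsf U_d(q^M)(\mathcal G)\qquad\text{for every $\mathcal G$ over $S$.}$$

A *typing* is a map $\tau:V\to\{1,\dots,m\}$. Each assignment $\kappa$ of types to the $k$ variables of $q$ defines the mask $M_y=\tau^{-1}(\kappa(y))$. We call $\tau$ exact if the family of these $m^k$ masks is exact. This family never loses an answer, so only false answers are at stake.

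**Example 3.1.** Let $\mathcal G$ be a directed hexagon with labels $R_0,R_1,R_2,R_0,R_1,R_2$. The triangle query $C_3$ has no answer, but all its unravelings do. Typing the entities $1,2,3,1,2,3$ does not help, since a walk around the hexagon repeats its types with period three. The typing $4,2,3,1,2,3$ removes the false answers at depth three. ⋄

The example suggests what can go wrong in general. For $\ell\ge2$ and $t\ge0$, an *$(\ell,t)$-spiral* is a sequence of entities $v_{-\ell-t},\dots,v_{\ell+t}$ in which consecutive entities touch and
$$v_{i-\ell}\ne v_i\qquad\text{for all }0\le i\le\ell.$$
The spiral is *$\tau$-periodic* if $\tau(v_i)$ depends only on $i\bmod\ell$. It *follows* a cycle $y_0,\dots,y_{\ell-1}$ under a mask $M$ if $v_i\in M_{y_{i\bmod\ell}}$ for all $i$.

### 3.2 Theoretical guarantees

A query can have many overlapping cycles, and assignments that close them separately need not be compatible. Our first result shows that, in the absence of spirals, such assignments can always be combined. The proofs for this section are in Appendix A.

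**Proposition 3.1.** *Let $q$ have $k$ variables, let $M$ be a mask, and let $t\ge0$. Suppose that no $(\ell,t)$-spiral, for any $\ell$, follows a cycle of $q$ under $M$. Then $\mathsf U_{k+t}(q^M)(\mathcal G)=q^M(\mathcal G)$ for every $\mathcal G$ over $S$.*

For typings, the absence of spirals is also necessary.

**Theorem 3.2.** *Let $\tau$ be a typing of a skeleton $S$, and let $k\ge2$ and $t\ge0$. The following are equivalent.*

- **(All queries)** *For all $j\le k$, the typing is exact at depth $j+t$ for every query with $j$ variables.*
- **(Cycles)** *For all $2\le\ell\le k$, the typing is exact at depth $\ell+t$ for $C_\ell$.*
- **(No spirals)** *There is no $\tau$-periodic $(\ell,t)$-spiral with $2\le\ell\le k$.*

There is no restriction on the skeleton, and queries may have constants, repeated relations and arbitrary treewidth. For $t=0$, the depth is within a factor of two of the best possible in terms of $k$, because an unraveling of depth below $k/2$ misses an atom of $C_k$.

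## 4 The cost of exactness

We now address three questions.

**Q1:** When does one small typing serve all queries?
**Q2:** How many unravelings are needed if the masks may depend on the query?
**Q3:** When can this number be independent of the size of the graph?

**Q1 - One typing for all queries.** A coloring is *strongly nonrepetitive* if, whenever consecutive vertices of $u_1,\dots,u_{2\ell}$ touch and the two halves have the same color sequence, $u_i=u_{i+\ell}$ for some $i$. Dujmović et al. (2020a) construct such colorings with the numbers of colors listed below; for excluded minors, see also Wood (2020, Section 5.3). Such a coloring admits no periodic spiral, since $v_{1-\ell},\dots,v_\ell$ would violate the definition. Theorem 3.2 therefore gives:

**Corollary 4.1.** *Each of the following skeletons has a single typing that, for every $k$, is exact at depth $k$ for every query with $k$ variables.*

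| Skeleton | Number of types |
|---|---|
| Treewidth at most $w$ | $4^w$ |
| Planar | $768$ |
| Euler genus $g$ | $256\max\{2g,3\}$ |
| No $X$ minor | a constant depending on $X$ |

Exactness extends to fuzzy scores when conjunction is $\min$ and quantification is $\max$. Suppose that edges have likelihoods in $[0,1]$, which vanish on pairs that do not touch. For each $\theta>0$, the edges of likelihood at least $\theta$ form a knowledge graph over $S$. Hence the score of an entity for $q$ equals its largest score among the typed unravelings.

**Q2 - Query-dependent masks.** Here we can treat all classes excluding a topological minor, which include both the classes above and the graphs of bounded degree.

We can also handle other scores. Give each atom $e$ a weight function $\omega_e$ with values in a commutative semiring, where links have weight zero on pairs that do not touch. Define
$$\mathsf{score}(a)=\sum_{h:\,h(x)=a}\ \prod_{e\in q}\omega_e(h),$$
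where $h$ ranges over all assignments and $\omega_e(h)$ depends only on the variables of $e$. Special cases are the number of embeddings, the cheapest embedding, and the max-product score.

**Theorem 4.2.** *For every graph $X$ there is a number $m$ with the following property. Every skeleton $S$ containing no subdivision of $X$ has a typing with $m$ types such that, for every query $q$ with $k$ variables:*

- **(Exactness)** *There is a family of at most $m^k$ masks, depending only on the typed skeleton and the shape of $q$, that is exact for $q$ at depth $k$.*
- **(Scores)** *Given the typing, these masks and the scores of all entities can be computed with $m^k|q|^{O(1)}(|V|+|E(S)|)$ operations.*

Weight lookups and semiring operations count as one step each. The typing is constructed once per skeleton from a structural decomposition, and we do not analyze the cost of that preprocessing. The proof is in Appendix B.

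Exponentially many masks are already needed with two entities.

**Proposition 4.3.** *Let $S$ be a single edge. For every $k\ge3$ there is a query with $k$ variables for which every exact family, at any depth $d\ge k$, has at least $2^{k-2}$ masks.*

**Q3 - The limit of the method.** A class of graphs has *bounded expansion* if, for every $r$, there is a bound on the average degree of the graphs $H$ such that some member contains a subdivision of $H$ with at most $r$ new vertices per edge. This is one of the standard equivalent definitions (Nešetřil and Ossona de Mendez, 2012).

**Theorem 4.4.** *For a class $\mathcal C$ of skeletons, the following are equivalent.*

- **(Sparsity)** *$\mathcal C$ has bounded expansion.*
- **(Types)** *For every $k$ there is an $m$ such that each $S\in\mathcal C$ has a typing with $m$ types that is exact at depth $k$ for all queries with $k$ variables.*
- **(Masks)** *For every query, with $k$ variables say, there is an $N$ such that each $S\in\mathcal C$ has an exact family of at most $N$ masks at some depth $d\ge k$.*

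The last two results are proved in Appendix C.

## 5 Related work

**Cyclic queries and tree-like approximations.** Over-approximations of conjunctive queries were studied by Barceló et al. (2020) and brought to neuro-symbolic processing by Cucumides et al. (2023). Yin et al. (2024) instead break cycles by enumerating values of variables. Evaluating unravelings amounts to running rounds of arc consistency. The structures on which arc consistency, run to completion, decides satisfiability were characterized by Feder and Vardi (1998) and Dalmau and Pearson (1999). Theorem 3.2 concerns all structures over a typed skeleton at once. In that setting it reduces exactness to cycles, certifies every surviving target value, and bounds the number of rounds.

**Homomorphisms into sparse graphs.** Coloring the data and enumerating the colors of the variables underlies color coding (Alon et al., 1995) and the algorithms for bounded expansion (Nešetřil and Ossona de Mendez, 2012). The closest work is that of Carbonnel (2026). For targets excluding a topological minor, he computes in polynomial time a coloring with constantly many colors that makes color-preserving homomorphism tractable. This gives decision and cost minimization in time $2^{O(k)}n^{O(1)}$.

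Theorem 4.2 has the same outer enumeration, with two stronger conclusions about each subproblem. It is answered by one masked tree-like query of depth $k$, and it can be evaluated in linear time over any commutative semiring. In particular, this covers counting. Single-exponential counting was known for targets of bounded degree, clique-width or extended clique-width, and for some special families (Wahlström, 2011; Dadsetan and Bulatov, 2018).

**Nonrepetitive colorings.** The numerical bounds in Corollary 4.1 are due to Dujmović et al. (2020a); what is new is their consequence for queries. The layerings in Appendix B come from Kündgen and Pelsmajer (2008) and Dujmović et al. (2017). The necessity of sparsity in Theorem 4.4 parallels the result of Nešetřil et al. (2012) that boundedly many nonrepetitive colors force bounded expansion. Exchanging two assignments on a component where they disagree, as in Appendix A, is a familiar device from disagreement percolation (van den Berg, 1993).

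## 6 Conclusions

Entity types can make unravelings exact without changing how the trees are evaluated, and cycle queries alone determine whether they do. On classes excluding a minor, a constant number of types serves all queries.

These are worst-case guarantees with large constants, and we have not tested them experimentally. They also require a sparse set of candidate edges. For classes that only exclude a topological minor, our masks depend on the shape of the query. Replacing them by a single typing is closely related to a question of Barát and Wood (2008) on graphs of bounded degree, which we do not address.

## A Details of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** An embedding of $q^M$ gives an embedding of its unraveling, by assigning to each copy the value of its variable. It remains to prove the opposite inclusion.

Let $D_y^s$ be the answer set of the depth-$s$ unraveling of $q^M$ with $y$ as target. Then $D_y^{s+1}\subseteq D_y^s\subseteq M_y$. We use the following property:

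> (∗) If $a\in D_y^{s+1}$, then $a$ passes the tests on $y$. Moreover, for each link $e$ between $y$ and a variable $z$, some $b\in D_z^s$ satisfies $e$ together with $a$.

Indeed, consider the child of the root reached through $e$. The nodes within distance $s$ of this child form a copy of the depth-$s$ unraveling at $z$.

Call an assignment $h$ on a set $U$ of variables *good* if it satisfies all links inside $U$ and $h(z)\in D_z^{t+1}$ for all $z\in U$. We claim:

> If $U$ is connected, $y\in U$ and $a\in D_y^{|U|+t}$, then some good assignment on $U$ maps $y$ to $a$.

By (∗), a good assignment on all variables is an embedding of $q^M$. So the claim proves the proposition.

We use induction on $|U|$, the case $|U|=1$ being immediate. Let $K$ be a component of $U\setminus\{y\}$. Say that an assignment on $K$ *accepts* a link between $y$ and $K$ if it satisfies that link when $y$ has value $a$. By (∗) and induction, each such link is accepted by some good assignment on $K$. It suffices to find, for each $K$, one good assignment that accepts them all.

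▷ *Exchanging assignments.* Let $h$ be a good assignment on $K$ that accepts as many links as possible. Suppose that it rejects a link $e'$ between $y$ and $z'\in K$. Let $h'$ be a good assignment on $K$ that accepts $e'$. Then $h(z')\ne h'(z')$. Let $Z$ be the component containing $z'$ in the subgraph induced by
$$\{u\in K: h(u)\ne h'(u)\}.$$

Define $h''$ to equal $h'$ on $Z$ and $h$ on $K\setminus Z$. It is good, because $h$ and $h'$ agree on every neighbor of $Z$ in $K\setminus Z$. It also accepts $e'$. By maximality of $h$, it must reject a link $e$ that $h$ accepts. The end $z\in K$ of $e$ therefore lies in $Z$, and $h'$ rejects $e$.

▷ *Building a spiral.* Choose a path $z=y_1,\dots,y_{\ell-1}=z'$ in $Z$, possibly a single variable, and put $y_0=y$. Since $e\ne e'$, this is a cycle of $q$. Set
$$v_0=a,\qquad v_i=h(y_i),\qquad v_{i-\ell}=h'(y_i)\qquad(1\le i<\ell).$$
Consecutive entities touch, since both assignments are good, $h$ accepts $e$, and $h'$ accepts $e'$. As the path lies in $Z$, we have $v_{i-\ell}\ne v_i$ for $1\le i<\ell$.

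By (∗), some $v_\ell\in D_y^t$ satisfies $e'$ together with $h(z')$. It differs from $a$ because $h$ rejects $e'$. Likewise, some $v_{-\ell}\in D_y^t$ satisfies $e$ together with $h'(z)$. It differs from $a$ because $h'$ rejects $e$.

Finally, apply (∗) another $t$ times at each end, continuing around the cycle. The result is an $(\ell,t)$-spiral following the cycle under $M$, a contradiction. □

**Proof of Theorem 3.2.** A spiral that follows a cycle under a mask defined by $\tau$ is $\tau$-periodic. Hence (No spirals) implies (All queries) by Proposition 3.1. Clearly (All queries) implies (Cycles).

For the remaining implication, take a $\tau$-periodic $(\ell,t)$-spiral. We construct a knowledge graph over $S$ on which $v_0$ is a false answer for $C_\ell$.

Write $s_i=(i\bmod\ell,\,v_i)$. By the definition of a spiral, $s_{1-\ell},\dots,s_\ell$ are distinct. Extend their range of indices to a maximal interval $[-p,p']\subseteq[-\ell-t,\ell+t]$ on which the $s_i$ are distinct. Thus $p\ge\ell-1$ and $p'\ge\ell$. Form the directed path $s_{-p}\to\dots\to s_{p'}$ and add up to two arcs:

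- If $p'<\ell+t$, add $s_{p'}\to s_{p'+1}$.
- If $p<\ell+t$, add $s_{-p-1}\to s_{-p}$.

By maximality, both added arcs have their ends on the path. Let $\mathcal G$ contain $R_{i\bmod\ell}(v_i,v_{i+1})$ for each arc $s_i\to s_{i+1}$.

From $s_0$ one can walk $\ell+t$ steps forward, since the path is either long enough or leads into a directed cycle. The same holds backward. Thus $v_0$ answers the depth-$(\ell+t)$ unraveling of $C_\ell$ with types $\kappa(y_i)=\tau(v_i)$.

If $v_0$ answered $C_\ell$, there would be a closed walk of length $\ell$ starting at $s_0$. Such a walk must use an added arc. No arc advances more than one position along the path, so reaching $s_{p'}$ takes at least $\ell$ steps. This rules out the first added arc. After the second added arc, returning to $s_0$ takes at least $p\ge\ell-1$ steps. So $p=\ell-1$ and this arc is the first step of the walk. But then $s_{-\ell}=s_0$, which the definition of a spiral excludes. □

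## B Details of Theorem 4.2

**Keyed typings.** Fix a typing of $S$, and let $Q$ be a finite graph whose vertices carry types. A *placement* of $Q$ maps its vertices to entities of the prescribed types so that adjacent vertices go to touching entities. A vertex $z$ is a *key* of $Q$ if any two placements that agree on some vertex also agree on $z$. The typing is *keyed* if every nonempty connected typed graph has a key.

A keyed typing remains keyed on every subgraph of $S$. Taking $Q$ to be a single edge gives two further properties.

- **(K1)** Adjacent entities have different types. Otherwise all four maps from an edge to these two entities would be placements, and neither end would be a key.
- **(K2)** Any two types can be named $\alpha,\beta$ so that each entity of type $\alpha$ touches at most one entity of type $\beta$. Here $\beta$ is the type of the key.

A tree decomposition is *$r$-rich* if the intersection of any two adjacent bags is a clique of size at most $r$.

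**Lemma B.1.** *Let $\mathcal B$ be a class closed under subgraphs and disjoint unions, whose members have keyed typings with $m$ types. If $S$ has an $r$-rich tree decomposition whose bags induce members of $\mathcal B$, then $S$ has a keyed typing with $3^rm$ types.*

*Proof.* We use induction on $r$. If $r=0$, then $S\in\mathcal B$. For $r\ge1$, we first recall the layering of Dujmović et al. (2017), with its proof.

▷ *Layers.* Cut the decomposition tree wherever adjacent bags are disjoint, and treat each nonempty piece as follows. Root it and choose a vertex $\rho$ in the root bag. The *level* of a vertex is its distance from $\rho$ when all bags are completed to cliques. Levels of adjacent vertices differ by at most one.

For a node $u$ with bag $B_u$, let $A_u$ be the intersection with the parent bag. At the root, put $A_u=\{\rho\}$. Let $\delta_u$ be the least level in $A_u$. Vertices of $B_u\setminus A_u$ have level $\delta_u+1$. Every vertex outside $A_u$ that occurs at or below $u$ has level at least $\delta_u+1$, since every path from $\rho$ to it meets $A_u$. This has two consequences.

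First, let $K$ be a component of the subgraph of $S$ on levels greater than $i$, where $i\ge0$. Then *the neighbors of $K$ on level $i$ form a clique*. To see this, take the highest node $u$ whose bag meets $K$. Then $K\cap A_u=\emptyset$, so $\delta_u+1>i$. Every neighbor of $K$ occurs at or below $u$, so those on level $i$ lie in the clique $A_u$.

Second, each level has an $(r-1)$-rich decomposition with bags in $\mathcal B$. Intersect all bags with the level, and delete the subtree of each non-root node $u$ for which $A_u$ lies entirely in that level. Such a subtree contains no other vertex of the level. Every remaining intersection of adjacent bags has lost a vertex.

Let $L$ be the disjoint union of the subgraphs induced by the levels. By induction, $L$ has a keyed typing with $3^{r-1}m$ types. Type each vertex of $S$ by its type in $L$ together with its level modulo 3.

▷ *Keys.* Let $Q$ be a connected typed graph. We may assume that it has a placement. The types determine the level difference along each edge of $Q$. Hence relative levels are the same in all placements, and so is the set $Q_0$ of vertices placed on the least level.

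Join two vertices of $Q_0$ if they are adjacent in $Q$, or adjacent to the same component of $Q-Q_0$. This makes $Q_0$ connected. By the clique property, every placement of $Q$ restricts to a placement of $Q_0$ in $L$. Let $z$ be a key of $Q_0$ in $L$.

Suppose that two placements $h,h'$ of $Q$ agree on a vertex $y$. Then they have the same least level $i$. If $y\in Q_0$, they agree on $z$. Otherwise, they map the component of $Q-Q_0$ containing $y$ into the same component $K$ on levels greater than $i$. Let $y_0\in Q_0$ be a neighbor of that component of $Q-Q_0$. The entities $h(y_0)$ and $h'(y_0)$ have the same type and lie in the clique of level-$i$ neighbors of $K$. By (K1) in $L$, they are equal. So again $h(z)=h'(z)$. □

The *strong product* $H\boxtimes D$ has vertex set $V(H)\times V(D)$, and two pairs touch when they touch in both coordinates. Let $\mathcal B(c)$ consist of the graphs that become a subgraph of some $H\boxtimes D$ after deleting at most $c$ vertices from each component, where $H$ has treewidth at most $c$ and $D$ has maximum degree at most $c$. This class is closed under subgraphs and disjoint unions.

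The following combines Theorems 14 and 16 as stated in Dujmović et al. (2020a). In those theorems, $D$ is the product of a path and a bounded clique, or $H$ is a single vertex.

**Theorem B.2** (Grohe and Marx, 2015; Dujmović et al., 2017, 2020b)**.** *For every graph $X$ there are $r$ and $c$ such that every graph containing no subdivision of $X$ is a spanning subgraph of a graph with an $r$-rich tree decomposition whose bags induce members of $\mathcal B(c)$.*

**Proof of Theorem 4.2.**

▷ *The typing.* We construct a keyed typing with boundedly many types. By Lemma B.1 and Theorem B.2, it suffices to do so for $\mathcal B(c)$.

A graph $D$ of maximum degree at most $c$ has a greedy typing with $c^2+1$ types in which vertices at distance one or two differ. Any one value then determines the entire placement of a connected graph, so every vertex is a key.

For $H$ of treewidth at most $c$, complete the bags of a decomposition to cliques. The decomposition becomes $(c+1)$-rich, and its bags induce graphs of maximum degree at most $c$. Lemma B.1 gives a keyed typing with boundedly many types.

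Type $H\boxtimes D$ by pairs of types. Two placements of a connected graph that agree somewhere have identical projections to $D$. So a key for the projections to $H$ is a key in the product.

Finally, give the deleted vertices $c$ new types, distinct within each component. If a connected typed graph has a vertex of a new type, that vertex is a key, because any value of a placement determines its component. Otherwise all placements lie in the product, where a key exists.

▷ *Exactness.* Let $Q$ be the shape of $q$. For each of the $m^k$ ways of typing its variables, define a mask by
$$M_y=\{h(y):h\text{ is a placement of }Q\}.$$
Every embedding of $q$ lies in one of these masks. By Proposition 3.1, it remains to show that no $(\ell,0)$-spiral follows a cycle under such a mask.

Let $y,y'$ be adjacent variables, and let $a\in M_y$ and $a'\in M_{y'}$ touch. Then a single placement takes both values. Indeed, by (K2) and symmetry we may assume that $a'$ is the only entity of its type touching $a$. Any placement with $h(y)=a$ then has $h(y')=a'$.

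Now suppose that a spiral follows $y_0,\dots,y_{\ell-1}$. For $-\ell\le i<\ell$, choose a placement $h_i$ that takes the values $v_i$ and $v_{i+1}$ at the corresponding variables. Consecutive placements agree on a variable of the cycle. Let $y_j$ be a key of the subgraph of $Q$ induced by the cycle. Restricting the $h_i$ to this subgraph shows that they all agree on $y_j$. Hence
$$v_{j-\ell}=h_{j-\ell}(y_j)=h_j(y_j)=v_j,$$
a contradiction.

▷ *Scores.* The $m^k$ typings of the variables partition the assignments, so we can fix one typing and add the results afterward. We arrange the variables in a rooted tree $F$ in which, for placements of $Q$, the value of each variable determines the value of its parent.

Given a connected set $U$ of variables, choose a spanning tree $T$ of $Q[U]$. One pass up and one pass down $T$ remove, for each variable, the entities that occur in no placement of $T$. Afterward, any choice of remaining values along a path of $T$, with consecutive values touching, extends to a placement.

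For each candidate $z\in U$, work outward from $z$. For every variable $y$ and remaining value $a$, compute the set of values that $z$ takes in placements with $y\mapsto a$, keeping at most two elements. This set is the union of the sets of the touching values at the preceding variable. The candidate is a key exactly when all these sets are singletons, and some candidate is a key. In $O(k^2(|V|+|E(S)|))$ steps we thus obtain a key $z$ and tables recovering its value from the value of any $y\in U$. The tables are valid for all placements of $Q$, since these restrict to placements of $T$.

Start with all variables, make $z$ the root, and recurse on the components of $U\setminus\{z\}$. In the resulting tree $F$, every link joins a variable to one of its ancestors. Each non-root variable $y$ has a partial map $p_y$ such that all placements satisfy
$$h(\operatorname{parent}(y))=p_y(h(y)).\tag{1}$$

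Under (1), the value of $y$ determines the values of all its ancestors. Assign each atom to its lowest variable in $F$. Let $\phi_y(a)$ be the product of the weights of the atoms assigned to $y$ when $y$ has value $a$. Set it to zero if $a$ has the wrong type or the value of an ancestor is undefined.

Every placement satisfies (1), and every other assignment of the prescribed types has weight zero. So the contribution of this typing to $\mathsf{score}(a)$ is
$$\sum_{h\text{ satisfying (1)},\ h(x)=a}\ \prod_y\phi_y(h(y)).$$
This is a sum-product computation on the tree $F$, with at most $|V|$ allowed pairs on each edge. One pass toward $x$ evaluates it for all $a$.

To compute the masks, run the same procedure over the Boolean semiring, with weight one on all tests and all touching pairs, taking each variable in turn as the target. □

## C Details of Proposition 4.3 and Theorem 4.4

**Exact families cover all assignments.** Let $q$ have $k\ge2$ variables, distinct relations and no tests. Let $h$ map linked variables to touching entities. Then every exact family at depth $d\ge k$ has a mask *containing* $h$, meaning that $h(y)\in M_y$ for all $y$.

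To see this, let $\mathcal G$ be the image of $q$ under $h$. Some masked unraveling must return $h(x)$. Each relation has just one edge, so every copy of $y$ must take the value $h(y)$. Since $d\ge k$, every variable has a copy.

**Proof of Proposition 4.3.** Let $V=\{0,1\}$ and $q=\bigwedge_{i<j}R_{ij}(y_i,y_j)$. All pairs of entities touch, so the masks must cover all $2^k$ assignments.

Consider a mask whose sets are all nonempty, and suppose that three of them equal $\{0,1\}$. Interpret the three relations between these variables as inequality, and all other relations as $V^2$. Then $q$ has no answer. However, every value in the mask has a partner in the mask along every link, so the masked unraveling has an answer at every depth. This contradicts exactness. Hence each mask contains at most four assignments. □

**Proof of Theorem 4.4.**

▷ *(Sparsity) implies (Types).* Given an order on $V$, say that $v$ *weakly $k$-reaches* $u$ if $u$ is the least vertex on some path of length at most $k$ from $v$ to $u$. Zhu (2009) proved that, for a class of bounded expansion and any $k$, there is an $m$ such that every member has an order in which each vertex weakly $k$-reaches at most $m$ vertices, itself included. Greedily assign $m$ types in this order so that each vertex differs from the other vertices it weakly $k$-reaches.

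Suppose there is a periodic $(\ell,0)$-spiral with $\ell\le k$, and let $v_i$ be its least entity. One of $v_{i-\ell}$ and $v_{i+\ell}$ belongs to the spiral. This entity differs from $v_i$, has the same type, and weakly $k$-reaches $v_i$. That is impossible, so Theorem 3.2 applies. Queries with one variable are exact at depth one under any typing.

▷ *(Types) implies (Masks).* Take the $m^k$ masks defined by the typing.

▷ *(Masks) implies (Sparsity).* Fix $r$, put $\ell=2r+2$, and let $N$ be the bound for $C_\ell$. Suppose that $S\in\mathcal C$ contains a subdivision of a nonempty graph $H$ with at most $r$ new vertices per edge. We show that $|E(H)|<2N|V(H)|$.

Orient the edges of $H$ arbitrarily. For $e=(a,b)$, list its path from $a$ to $b$ as $w^e_0,\dots,w^e_{r+1}$, repeating $b$ if necessary. Going along this path and back defines the assignment
$$h_e(y_i)=w^e_{\min\{i,\ell-i\}}$$
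for $C_\ell$. Each $h_e$ is contained in some mask.

If $|E(H)|\ge2N|V(H)|$, then one mask $M$ contains $h_e$ for at least $2|V(H)|$ edges. View these edges as a bipartite graph between a copy of $V(H)$ for tails and a copy for heads. It has a cycle. So among these edges are $e_p=(a_p,b_p)$ and $f_p=(a_{p+1},b_p)$, indexed by $p\in\mathbb Z_j$ for some $j\ge2$, where the $a_p$ are distinct and the $b_p$ are distinct.

Let $\mathcal G$ contain the images of the first $r+1$ atoms of $C_\ell$ under each $h_{e_p}$, and the images of the remaining atoms under each $h_{f_p}$. The subdivision paths are internally disjoint, so the $j$ values used for each variable are distinct. Following $R_0,\dots,R_{\ell-1}$ from $a_p$ therefore leads only to $a_{p+1}$, and $C_\ell$ has no answer.

On the other hand, these edges form a closed walk of length $j\ell$ that respects $M$. So every $a_p$ answers the masked unraveling at every depth, contradicting exactness. □
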